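\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ppml}{\mathsf{PPML}}
\newcommand{\fo}{\mathsf{FO}}
\newcommand{\mso}{\mathsf{MSO}}
\newcommand{\bis}{\leftrightarrows}
\newcommand{\xp}{\mathsf{XP}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\sort}{\mathrm{sort}}
\newcommand{\lab}[1]{\mathtt{#1}}

\title{Data-Aware Bisimulations That Admit No van Benthem Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A van Benthem theorem provides a recursively enumerable syntax for the first-order properties that are invariant under a bisimulation. We show that several bisimulations on data trees admit no such syntax, when first-order logic can use the descendant relation and data equality. Over any class of data trees that contains the finite ones, with at least eight labels, no recursively enumerable set of invariant monadic second-order formulas expresses all invariant first-order properties. This holds for the bisimulation of downward XPath with data tests. It also holds for Path Predicate Modal Logic ($\ppml$) with the descendant modality, if the atoms either test the child relation and compare the data of the last two nodes, or compare the data of the last $k\geq3$ nodes. For DataGL, which only compares the last two nodes, we prove the weaker result that it misses an invariant first-order property of finite data trees.
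\end{abstract}

\section{Introduction}\label{sec:intro}

A data tree carries a label and a data value at every node. Languages for data trees, such as XPath, move through the tree and test values for equality. Their expressive power is usually studied through bisimulations, and a main goal is an analogue of van Benthem's theorem~\cite{vB83}: a modal language that expresses exactly the bisimulation-invariant properties definable in First-Order Logic ($\fo$). Invariance is in general undecidable, so such a theorem supplies an \emph{effective syntax} for a semantically defined class of queries.

Without data, this programme has been very successful. The theorem holds over finite structures~\cite{Rosen97} and over finite trees with the descendant modality~\cite{DO09}. When the basic modal language is too weak, it can often be extended. One further modality suffices over finite transitive frames~\cite{DO09}, CTL$^*$ captures the invariant part of monadic path logic~\cite{MR99}, and the $\mu$-calculus captures that of Monadic Second-Order Logic ($\mso$)~\cite{JW96}. With data, Figueira, Figueira and Areces~\cite{FFA15} proved a characterization for XPath with the child axis, in which $\fo$ has the child relation but not the descendant relation. They also showed that it fails when upward navigation is added.

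Path Predicate Modal Logic ($\ppml$) was proposed by Figueira and Goren-Roig~\cite{FG25} as a common framework for such languages. Its atoms are relations on the most recently visited nodes. Its motivating instance is DataGL~\cite{BLS16}, which moves to a descendant in a finite data tree and compares the two values. Fervari, Figueira, Goren-Roig and Torres~\cite{FFGT26} recently proved a van Benthem theorem for $\ppml$ over arbitrary structures. They asked how far their results persist with richer modal resources, and how they connect to data-aware query languages. Their proof uses compactness, so it does not apply to finite data trees.

We show that on data trees the theorem fails, and that in most cases \emph{no extension of the modal language can restore it}, as long as the language has a computable translation into $\mso$. This is stronger than the usual failure results over finite structures (see, e.g.,~\cite{BCY26,HW25}), which refute one proposed syntax. The question whether a semantic class of queries has any effective syntax was answered negatively for finite queries by Stolboushkin and Taitslin~\cite{ST99}. We know of no earlier result of this kind for data trees. Two ingredients of our proofs are classical: coding Post's Correspondence Problem by equalities between data values~\cite{NSV04}, and hiding a parity from boundedly many pebbles~\cite{CFI92}.

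\paragraph{Outline and Contributions.}
Throughout, $\fo$ and $\mso$ on trees use the descendant relation, data equality, and an alphabet of at least eight labels. In Sec.~\ref{sec:basic} we define the bisimulations and give a criterion that excludes an effective syntax (Lemma~\ref{lem:criterion}).

In Sec.~\ref{sec:child} we treat bisimulations that preserve the child relation. We prove that, over any class of data trees containing the finite ones, no recursively enumerable set of invariant $\mso$ formulas expresses all invariant $\fo$ properties (Thm.~\ref{th:child}). This covers downward XPath, $\ppml$ with a child predicate and data comparisons of any fixed arity $k\geq2$, and downward bisimulations that store any fixed positive number of values. For XPath bisimulation we also show that invariant $\mso$ has no effective syntax over data graphs (Thm.~\ref{th:graphs}).

In Sec.~\ref{sec:desc} we keep only the descendant modality. We first exhibit an invariant $\fo$ property that DataGL cannot express on finite data trees (Thm.~\ref{th:datagl}). We then exclude an effective syntax as soon as comparisons reach the last three nodes (Thm.~\ref{th:desc}). Whether some extension of DataGL captures its own invariant fragment remains open, as we discuss in Sec.~\ref{sec:final}.

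\section{Data Trees and Basic Constructions}\label{sec:basic}

\subsection{$\ppml$ on Data Trees}

\paragraph{Preliminaries.}
Fix a finite set $\Lambda$ of at least eight labels, which we name as needed in each section, and an infinite set $\mathbb D\supseteq\mathbb N$ of values. A \textbf{data tree} is a rooted unordered tree, possibly infinite, in which each node $u$ has a label $\lambda(u)\in\Lambda$ and a value $d(u)\in\mathbb D$. We write $u\to v$ if $v$ is a child of $u$, and $<$ for the transitive closure of $\to$. Descendants are always strict. We write $u\sim v$ if $d(u)=d(v)$, and use interval notation such as $(u,v]$ for parts of paths. A \textbf{chain} is a nonempty finite $<$-increasing sequence. The \textbf{height} $\hgt(u)\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths of the downward paths from $u$, so leaves have height $0$.

Formulas of $\fo$ and $\mso$ use $<$, $\sim$ and the labels; the relation $\to$ is definable. Isomorphisms preserve these relations but may rename values. A \textbf{data word} is a finite data tree with a single branch. Unless we say otherwise, formulas have one free variable $x$, and the distinguished node of a tree is its root.

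\paragraph{Syntax and Semantics.}
We recall $\ppml$ from~\cite{FG25,FFGT26}. A signature has a distinguished binary symbol $E$. Its other symbols are the atoms, from which formulas are built using Boolean connectives and $\Diamond$. Formulas are evaluated at nonempty sequences $s$ of nodes. An atom $R$ of arity $j$ holds at $s$ if $|s|\geq j$ and the last $j$ entries of $s$ are in $R$. The formula $\Diamond\psi$ holds at $s$ if $\psi$ holds at $sv$ for some $v$ with $E(\last(s),v)$. As usual, $\Box=\neg\Diamond\neg$.

On data trees we interpret $E$ as $<$, and we use the predicates
\[
C(u_1,u_2)\iff u_1\to u_2,\qquad\qquad D_j(u_1,\dots,u_j)\iff u_1\sim u_j .
\]
For $k\geq2$, let $\sigma_k=\{E,D_2,\dots,D_k\}\cup\Lambda$ and $\sigma_k^+=\sigma_k\cup\{C\}$. At single nodes of finite data trees, $\ppml$ over $\sigma_2$ has the expressive power of DataGL~\cite{FG25}. Note that $H_i:=\Diamond^i\top\land\neg\Diamond^{i+1}\top$ says that the last node has height $i$.

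\subsection{Bisimulations}

We compare three notions. The first is from~\cite{FFGT26}.

\begin{definition}\label{def:ppml}
A \textbf{$\sigma$-bisimulation} between two data trees is a relation $Z$ between sequences of equal length such that, whenever $sZs'$:
\begin{description}
\item[(pred)] $s$ and $s'$ satisfy the same atoms of $\sigma$;
\item[(zig)] for each $v>\last(s)$ there is $v'>\last(s')$ with $sv\,Z\,s'v'$;
\item[(zag)] for each $v'>\last(s')$ there is $v>\last(s)$ with $sv\,Z\,s'v'$.
\end{description}
We write $(T,u)\bis_k(T',u')$ if some $\sigma_k$-bisimulation relates $u$ and $u'$. We define $\bis_k^+$ in the same way from $\sigma_k^+$.
\end{definition}

Related sequences satisfy the same $\ppml$ formulas over $\sigma$~\cite{FFGT26}. The second notion is the downward bisimulation of~\cite{FFA15}. Downward XPath with data tests is invariant under it, with or without the descendant axis.

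\begin{definition}\label{def:xp}
An \textbf{XPath bisimulation} is a relation $Z$ between nodes such that, whenever $uZu'$, the labels agree and the following condition and its symmetric version hold. For all paths $u=v_0\to\dots\to v_m$ and $u=w_0\to\dots\to w_n$, with $m,n\geq0$, there are paths $u'=v_0'\to\dots\to v_m'$ and $u'=w_0'\to\dots\to w_n'$ such that $v_iZv_i'$ and $w_jZw_j'$ for all $i,j$, and $v_m\sim w_n$ iff $v_m'\sim w_n'$. We write $\bis_\xp$ for the resulting bisimilarity.
\end{definition}

The third notion is a pebble game on values. It will serve as an upper bound on the distinguishing power of the other two.

\begin{definition}\label{def:value}
Let $k\geq1$. A \textbf{$k$-value bisimulation} is a set $Z$ of triples $(u,u',f)$, where $f$ is a partial injection on $\mathbb D$ with $|f|\leq k$, such that for each $(u,u',f)\in Z$:
\begin{description}
\item[(atom)] $\lambda(u)=\lambda(u')$, and $d(u)=a$ iff $d(u')=b$ for all $(a,b)\in f$;
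\item[(child)] for each child $v$ of $u$ there is a child $v'$ of $u'$ with $(v,v',f)\in Z$, and conversely;
\item[(forget)] $(u,u',f')\in Z$ for all $f'\subseteq f$;
\item[(store)] if $|f|<k$, then for each $a\in\mathbb D$ there is $b$ with $(u,u',f\cup\{(a,b)\})\in Z$, and conversely.
\end{description}
We write $(T,u)\simeq_k(T',u')$ if some such $Z$ contains $(u,u',\emptyset)$.
\end{definition}

\begin{proposition}\label{prop:inclusions}
For $k\geq2$ we have ${\simeq_k}\subseteq{\bis_k^+}\subseteq{\bis_2^+}$. For $k\geq1$ we have ${\simeq_k}\subseteq{\bis_\xp}\subseteq{\bis_2^+}$.
\end{proposition}
\begin{proof}
Let $Z$ be a $k$-value bisimulation. By (store) and (atom), the pair of current values can be added to $f$ whenever $|f|<k$. For $k\geq2$, relate two chains $s,s'$ of equal length if they satisfy the same atoms and $(\last(s),\last(s'),f)\in Z$, where $f$ pairs the values of their last $k-1$ entries (of all entries, if there are fewer). Given $v>\last(s)$, repeated use of (child) yields $v'$ at the same distance with $(v,v',f)\in Z$. Then $sv$ and $s'v'$ agree on $C$, and on the other atoms by (atom). Storing the current values and forgetting the old ones shows that they are related. This gives ${\simeq_k}\subseteq{\bis_k^+}$, and ${\bis_k^+}\subseteq{\bis_2^+}$ is immediate.

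Next, $\{(u,u')\mid(u,u',\emptyset)\in Z\}$ is an XPath bisimulation. Given two paths from $u$, store the value at the end of the first, follow both paths using (child), and apply (atom) and (forget). Finally, given an XPath bisimulation, relate chains of equal length that agree on the atoms of $\sigma_2^+$ and have related last entries. Def.~\ref{def:xp} with $n=0$ gives (zig) and (zag).
\end{proof}

\subsection{Effective Syntax}

Let $\mathcal C$ be a class of data trees and $\approx$ a relation between pointed data trees. A formula is \textbf{$\approx$-invariant over $\mathcal C$} if it has the same truth value on any two $\approx$-related pointed trees from $\mathcal C$.

\begin{definition}\label{def:syntax}
An \textbf{effective syntax} for $\approx$ over $\mathcal C$ is a recursively enumerable set $S$ of $\mso$ formulas, all $\approx$-invariant over $\mathcal C$, such that every $\fo$ formula that is $\approx$-invariant over $\mathcal C$ is equivalent over $\mathcal C$ to a member of $S$.
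\end{definition}

A van Benthem theorem yields an effective syntax, namely the image of the standard translation. So does a Janin--Walukiewicz theorem, which characterizes invariant $\mso$.

Undecidability of invariance does not exclude an effective syntax, as basic modal logic shows. We need failures of invariance that occur within a class with a decidable theory. Let $R$ be a regular language of nonempty words. A family $(T_y)_{y\in R}$ of finite data trees is \textbf{word-interpretable} if, for some fixed $K$, the nodes of $T_y$ are pairs consisting of a position of $y$ and a number at most $K$, and fixed $\mso$ formulas over $y$ define the set of nodes, the labels, $<$ and $\sim$. Given such a description and an $\mso$ formula, one can decide whether the formula holds in every $T_y$. Indeed, it translates effectively into an $\mso$ sentence about $y$~\cite{CE12}, and the $\mso$ theory of finite words is decidable~\cite{Buchi60}.

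An \textbf{instance} $P$ of Post's Correspondence Problem consists of two morphisms $g_0,g_1\colon\{1,\dots,L\}^+\to\{0,1\}^+$. A \textbf{solution} is a nonempty word $\alpha$ with $g_0(\alpha)=g_1(\alpha)$. Discarding trivially solvable instances, we assume $g_0(i)\neq g_1(i)$ for each letter $i$. Solvability is recursively enumerable and undecidable~\cite{Post46}, so the unsolvable instances are not recursively enumerable.

\begin{lemma}\label{lem:criterion}
Let $\mathcal C$ contain all finite data trees. Suppose that from each instance $P$ one can compute an $\fo$ formula $\varphi_P$ and two word-interpretable families $(T_y^0)_{y\in R}$ and $(T_y^1)_{y\in R}$ such that:
\begin{enumerate}
\item if $P$ has no solution, then $\varphi_P$ is $\approx$-invariant over $\mathcal C$;
\item if $P$ has a solution, then for some $y$ we have $T_y^0\approx T_y^1$, $T_y^0\models\varphi_P$ and $T_y^1\not\models\varphi_P$.
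\end{enumerate}
Then there is no effective syntax for $\approx$ over $\mathcal C$.
\end{lemma}
\begin{proof}
Let $S$ be an effective syntax. Say that $\psi$ \emph{passes} for $P$ if $\psi\leftrightarrow\varphi_P$ holds in all trees of both families. This is decidable. If $P$ has no solution, then by (1) some $\psi\in S$ is equivalent to $\varphi_P$ over $\mathcal C$, and it passes. If $P$ has a solution, then by (2) no invariant formula passes. Searching $S$ for a formula that passes therefore semi-decides unsolvability, a contradiction.
\end{proof}

\section{Bisimulations with the Child Relation}\label{sec:child}

A bisimulation that preserves the child relation preserves the label sequences of paths, but it need not preserve their patterns of equal values. We construct a set of data words in which the labels determine the pattern if $P$ has no solution. In that case, the property that all paths belong to the set will be invariant.

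\subsection{Good Data Words}

Fix an instance $P$ and an integer $m\geq2$. We use the labels $\lab p$, $\lab q$ and those in $\Gamma=\{\lab a,\lab b,0,1\}$. For $\beta\in\{0,1\}$ and a nonempty word $\alpha=i_1\dots i_h$, let
\[
y^\beta(\alpha)=\lab a^{i_1}\lab b\,g_\beta(i_1)\cdots\lab a^{i_h}\lab b\,g_\beta(i_h),
\]
and let $R_\beta$ be the set of these words. The languages $R_0$ and $R_1$ are disjoint, because $g_0(i)\neq g_1(i)$. They are $\fo$-definable: cutting a word wherever a digit is followed by $\lab a$ must leave pieces from a fixed finite list.

For $y\in\Gamma^+$, let $\sort(y)$ list first the letters $\lab a,\lab b$ of $y$ and then its digits, each group in its original order. Thus
\begin{equation}\label{eq:sort}
\sort(y^\beta(\alpha))=\lab a^{i_1}\lab b\cdots\lab a^{i_h}\lab b\;g_\beta(\alpha).
\end{equation}
Let $\bar y=(y_1,\dots,y_m)$ be a tuple of nonempty words, and number the positions of $y_1\cdots y_m$ from $1$ to $n$. Put $z=z_1\dots z_n=\sort(y_1)\cdots\sort(y_m)$, and let $\rho(j)$ be the position from which $z_j$ was taken. Define the following data word of length $3n$, written as a sequence of label--value pairs:
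\[
W(\bar y)=(\lab p,1)\cdots(\lab p,n)\;\;(\lab q,\rho(n))\cdots(\lab q,\rho(1))\;\;(z_1,\rho(1))\cdots(z_n,\rho(n)).
\]

\begin{example}
A single component $\lab{ab}0\lab{ab}1$ would give the following word, with values as subscripts:
\[
\lab p_1\lab p_2\lab p_3\lab p_4\lab p_5\lab p_6\;\;\lab q_6\lab q_3\lab q_5\lab q_4\lab q_2\lab q_1\;\;\lab a_1\lab b_2\lab a_4\lab b_5 0_3 1_6 .
\]
\end{example}

\begin{definition}\label{def:good}
The tuple $\bar y$ is \textbf{admissible} if $y_j\in R_{\beta_j}$ for all $j$, where $\beta_1+\dots+\beta_m$ is even. A data word is \textbf{good} if it is isomorphic to $W(\bar y)$ for an admissible $\bar y$.
\end{definition}

\begin{lemma}\label{lem:good}
The good words are defined by an $\fo$ sentence computable from $P$ and $m$. If $P$ has no solution, then an admissible tuple is determined by its word $z$.
\end{lemma}
\begin{proof}
The sentence says that the labels form a word in $\lab p^+\lab q^+\Gamma^+$, that each value present occurs exactly once in each of the three parts, and that the resulting bijection between the last two parts reverses the order. It then reads each $\lab p$-position as carrying the label of its partner in the $\Gamma$-part. It says that $m-1$ cut points divide the $\lab p$-part into an admissible tuple. Finally, it says that the partners are ordered first by component, then with $\lab a,\lab b$ before the digits, and then by the order of the $\lab p$-part. All these conditions are first-order.

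By \eqref{eq:sort}, each $\sort(y_j)$ lies in $\{\lab a,\lab b\}^+\{0,1\}^+$, so $z$ determines these factors. Each factor determines its $\alpha$. It also determines its $\beta$, unless $\alpha$ is a solution.
\end{proof}

\subsection{Invariance and Its Failure}

Let $\varphi_P(x)$ say that \emph{every path from $x$ to a leaf is good}. It is obtained by relativizing the sentence of Lemma~\ref{lem:good} to the intervals $[x,\ell]$, with $\ell$ a leaf.

\begin{lemma}\label{lem:inv-child}
If $P$ has no solution, then $\varphi_P$ is $\bis_2^+$-invariant over all data trees.
\end{lemma}
\begin{proof}
Suppose that $T\models\varphi_P(u)$ and that a $\sigma_2^+$-bisimulation relates $u$ to a node $u'$ of $T'$. Call two nodes \emph{matched} if they are the last entries of related sequences. Matched nodes $v,v'$ have the following properties.
\begin{enumerate}
\item[(a)] They have the same label, and each child of either is matched with a child of the other. Hence each path from $v'$ to a leaf is matched, node by node, with a path from $v$ to a leaf.
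\item[(b)] Each $w'>v'$ is matched with some $w>v$ such that $v\sim w$ iff $v'\sim w'$.
\end{enumerate}
Let $\pi'$ be a path from $u'$ to a leaf, and let $\pi=\pi_1\dots\pi_{3n}$ be a matching path from $u$. Then $\pi$ is good. We claim that
\begin{equation}\label{eq:ties}
\pi'_i\sim\pi'_j\iff\pi_i\sim\pi_j\qquad\text{if }\ i\leq n<j\leq2n\ \text{ or }\ n<i\leq2n<j.
\end{equation}
By (b), there is $w>\pi_i$ matched with $\pi'_j$ such that $\pi_i\sim w$ iff $\pi'_i\sim\pi'_j$. Let $\tau$ be a path that follows $\pi$ up to $\pi_i$, continues to $w$, and from there matches $\pi'_j\dots\pi'_{3n}$. It goes from $u$ to a leaf, so it is good. It shares its first $i$ nodes with $\pi$, and its labels from $w$ onwards are those of $\pi_j\dots\pi_{3n}$.

\smallskip\noindent\textbf{Case $i\leq n<j\leq2n$.} The common suffix of labels starts with $\lab q$, so $\tau$ and $\pi$ have the same word $z$. By Lemma~\ref{lem:good} they are isomorphic. Hence $w=\tau_j$, and $\pi_i\sim w$ iff $\pi_i\sim\pi_j$.

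\smallskip\noindent\textbf{Case $n<i\leq2n<j$.} The common prefix contains the whole $\lab p$-part and a $\lab q$, so $\tau$ has length $3n$ and $w=\tau_j$. In any good word of this length, positions $i$ and $j$ have the same value iff $i+j=4n+1$. Again $\pi_i\sim w$ iff $\pi_i\sim\pi_j$.

\smallskip
This proves \eqref{eq:ties}. Two $\lab q$-nodes of $\pi'$ cannot share a value, since some $\lab p$-node would then agree with both, contrary to \eqref{eq:ties}. So each node of $\pi'$ has the value of exactly one $\lab q$-node, at the same position as in $\pi$. Thus $\pi'$ is isomorphic to $\pi$, and $T'\models\varphi_P(u')$. The converse follows by symmetry.
\end{proof}

A solution of $P$ gives each component two data patterns with the same labels. We use this to hide the parity in Def.~\ref{def:good}, which yields our first main result.

\begin{theorem}\label{th:child}
Let $\mathcal C$ be a class of data trees containing all finite ones, and let ${\simeq_k}\subseteq{\approx}\subseteq{\bis_2^+}$ for some $k\geq1$. Then there is no effective syntax for $\approx$ over $\mathcal C$. In particular, there is none for $\bis_\xp$, for $\bis_k^+$ with $k\geq2$, or for $\simeq_k$ with $k\geq1$.
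\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:criterion} with $m=k+1$. Its first condition is Lemma~\ref{lem:inv-child}.

View $y\in(\Gamma\times\Gamma)^+$ as a pair $(y^0,y^1)$ of words of the same length $l$. For $\bar\beta\in\{0,1\}^m$, let $W_{\bar\beta}=W(y^{\beta_1},\dots,y^{\beta_m})$, with permutation $\rho_{\bar\beta}$. All these words have the same $\lab p$-part. Let $T_y^e$ consist of this common part followed by one branch for each $\bar\beta$ of parity $e$, namely the rest of $W_{\bar\beta}$.

The values form $m$ blocks $B_j=\{(j-1)l+1,\dots,jl\}$. A node is determined by the position of its value within its block, the block, the part in which the node lies, and its branch $\bar\beta$ if it has one. The first item is a position of $y$, and the others range over a fixed finite set. The labels, $\sim$ and $<$ are $\fo$-definable from these items and $y$. So both families are word-interpretable.

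Let $\alpha$ be a solution, and take $y^\beta=y^\beta(\alpha)$. These two words have the same length. Clearly $T_y^0\models\varphi_P$. A tuple with components in $R_0\cup R_1$ can be recovered from the isomorphism type of its data word: $z$ gives the lengths of the components, and the values give $\rho$. Since $R_0\cap R_1=\emptyset$, no $W_{\bar\beta}$ of odd parity is good. So $T_y^1\not\models\varphi_P$.

It remains to show $T_y^0\simeq_kT_y^1$. By \eqref{eq:sort}, all branches have the same labels. For $\bar\beta$ even and $\bar\beta'$ odd, let $\theta_{\bar\beta\bar\beta'}$ be the permutation of $\mathbb D$ that sends $\rho_{\bar\beta}(i)$ to $\rho_{\bar\beta'}(i)$ for all $i$ and fixes all other values. It is the identity on $B_j$ whenever $\beta_j=\beta'_j$. Let $Z$ consist of the triples $(v,v',f)$ with $|f|\leq k$ such that either
\begin{itemize}
\item $v$ and $v'$ are at the same position of the $\lab p$-part, and $f$ is contained in the identity; or
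\item $v$ and $v'$ are at the same position of branches $\bar\beta$ and $\bar\beta'$, and $f\subseteq\theta_{\bar\beta\bar\beta'}$.
\end{itemize}
All clauses of Def.~\ref{def:value} are immediate, except (child) at the last $\lab p$-node. There $|f|<m$, so the domain of $f$ misses some block $B_j$. Answer a move into a branch of either tree with the branch obtained by flipping coordinate $j$. That branch belongs to the other tree, and $f$ is contained in the corresponding $\theta$.

The particular cases follow from Prop.~\ref{prop:inclusions}.
\end{proof}

\subsection{Data Graphs}

For $\mso$, the result does not depend on restricting attention to trees. A \textbf{data graph} is a directed graph whose nodes carry labels and values. Here $\mso$ uses $\to$, $\sim$ and the labels, and $<$ is definable. Def.~\ref{def:xp} applies unchanged to data graphs (cf.~\cite{ABFF18}).

\begin{theorem}\label{th:graphs}
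Let $\mathcal C$ be a class of data graphs containing all finite data trees. No recursively enumerable set of $\mso$ formulas that are $\bis_\xp$-invariant over $\mathcal C$ contains all such formulas up to equivalence over $\mathcal C$.
\end{theorem}
\begin{proof}
Take $m=2$, and call a node without successors a leaf. Let $\Pi$ be the property that every path from $x$ to a leaf is good, where paths may repeat nodes. The proof of Lemma~\ref{lem:inv-child} uses only (a) and (b), which hold for XPath bisimulations between graphs. So $\Pi$ is invariant if $P$ has no solution. It suffices to define $\Pi$ effectively in $\mso$, since the proofs of Lemma~\ref{lem:criterion} and Thm.~\ref{th:child} then apply to that definition.

Call an edge $v\to v'$ a \emph{shortcut} if it lies on a path from $x$ to a leaf and there is also a path of length at least $2$ from $v$ to $v'$. If $\Pi$ holds, there is no shortcut. Otherwise, two good paths of different lengths would share a prefix ending in $v$ and a suffix starting in $v'$. If $v$ is not labelled $\lab p$, the prefix determines the length. If $v$ is labelled $\lab p$, then $v'$ is labelled $\lab p$ or $\lab q$, and the suffix determines the length.

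Without shortcuts, a path from $x$ to a leaf repeats no node, and there are no edges between its nodes other than its own. So $\Pi$ holds iff there is no shortcut and every set of nodes that induces a finite path from $x$ to a leaf forms a good word. This is expressible in $\mso$.
\end{proof}

\section{Bisimulations without the Child Relation}\label{sec:desc}

The preceding formula is not invariant once the child predicate is dropped. Attaching a copy of a deep subtree directly to the root preserves $\bis_k$, but it creates short paths. We therefore use existential properties instead. The tool is the following lemma, by which $\fo$ can certify that values record heights.

\begin{lemma}\label{lem:ruler}
Let $X_0\supseteq\dots\supseteq X_n$ be sets of nodes closed under descendants. Let $e_0,\dots,e_n$ be values, and put $V_i=\{e_0,\dots,e_{i-1}\}$. The following are equivalent.
\begin{enumerate}
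\item For all $i\leq n$ and $w\in X_i$: $d(w)=e_i$ iff $\hgt(w)=i$.
\item For all $i\leq n$ and $w\in X_i$: $d(w)=e_i$ iff $d(w)\notin V_i$ and all descendants of $w$ have values in $V_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (1) holds for all indices below $i$. Then a node of $X_i$ has its value in $V_i$ iff its height is less than $i$. So, for $w\in X_i$, the right-hand side of (2) says that $\hgt(w)\geq i$ and $\hgt(w)\leq i$. Thus (1) and (2) are equivalent at index $i$. Both implications follow by induction.
\end{proof}

Given a leaf $\ell$ and a node $z\leq\ell$, say that $w$ \textbf{fits} $z$ if no node of $(z,\ell]$ has the value of $w$, while every descendant of $w$ has the value of some node of $(z,\ell]$. This is a first-order condition on $w,z,\ell$. It expresses the right-hand side of (2) when $e_0,e_1,\dots$ are the values read upwards from $\ell$.

\subsection{DataGL}

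We first show that the theorem of~\cite{FFGT26} does not relativize to the intended models of DataGL.

\begin{theorem}\label{th:datagl}
Some $\fo$ formula is $\bis_2$-invariant over all data trees, but is not equivalent over finite data trees to any $\ppml$ formula over $\sigma_2$.
\end{theorem}
\begin{proof}
We use two labels, $0$ and $\lab t$. Let $Q(x)$ say that for some $n\geq0$ there is a chain $x<a_0<\dots<a_n<v$ such that $v$ has label $\lab t$ and height $n+1$, and each $a_i$ satisfies $\Box(D_2\leftrightarrow H_i)$. That is, the descendants of $a_i$ that share its value are exactly those of height $i$. For each $n$ this is a $\ppml$ condition, so $Q$ is invariant.

To define $Q$ in $\fo$, quantify over a $\lab t$-node $v>x$ and a leaf $\ell>v$. For $z\in(v,\ell]$, let $a(z)$ be the lowest node of $(x,v)$ with the value of $z$. Require that:
\begin{itemize}
\item $a(z)$ always exists, and $z<z'$ implies $a(z')<a(z)$;
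\item for each $z$ and each $w>a(z)$, we have $w\sim z$ iff $w$ fits $z$;
\item every descendant of $v$ has the value of some node of $(v,\ell]$.
\end{itemize}
Suppose that these conditions hold, and list $(v,\ell]$ upwards as $z_0,\dots,z_n$. Apply Lemma~\ref{lem:ruler} with $e_i=d(z_i)$ and $X_i$ the set of descendants of $a(z_i)$. It shows that $a(z_i)$ satisfies $\Box(D_2\leftrightarrow H_i)$. The last condition then gives $\hgt(v)=n+1$, so $Q$ holds. Conversely, given a chain witnessing $Q$, choose a longest path $v,z_n,\dots,z_0$. Then $\hgt(z_i)=i$, so $z_i\sim a_i$. The nodes of $(a_i,v)$ have height greater than $n$, so $a(z_i)=a_i$. The three conditions follow, the second by Lemma~\ref{lem:ruler}.

For $n\geq1$, let $A_n$ be the data word $x,a_0,\dots,a_n,v,z_n,\dots,z_0$. Only $v$ is labelled $\lab t$, we set $d(a_i)=d(z_i)=i$, and $x$ and $v$ have distinct fresh values. Let $A_n'$ result from exchanging the values of $a_{n-1}$ and $a_n$. Then $A_n$ satisfies $Q$. The word $A_n'$ does not, because the only nodes above $v$ with the values of $z_{n-1}$ and $z_n$ are in the wrong order.

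Over $\sigma_2$, truth at a sequence depends only on its last node and on the truth value $\varepsilon$ of $D_2$. The nodes $z_i$ have equal labels and distinct values. Hence, by induction on $h$, the pairs $(z_i,\varepsilon)$ and $(z_j,\varepsilon)$ agree on formulas of modal depth at most $h$ whenever $i,j\geq h$. It follows by induction on formulas of depth at most $n$ that each pair $(w,\varepsilon)$ satisfies the same such formulas in $A_n$ and $A_n'$. Indeed, a move from $a_{n-1}$ or $a_n$ to one of $z_{n-1},z_n$ is answered by a move to the other, and every other move is copied. So no $\ppml$ formula over $\sigma_2$ defines $Q$.
\end{proof}

\subsection{Comparisons among Three or More Nodes}

With $D_3$, the use of Lemma~\ref{lem:ruler} can be made conditional on another comparison. We use this to tie the outcome of a comparison to the word spelled below a node.

Fix an instance $P$ and $k\geq3$. The labels are $\lab t$, $\lab c$, the digits $0,1$, and four \textbf{marked digits} $\gamma^{(\beta)}$ with $\gamma,\beta\in\{0,1\}$. For a nonempty word $\alpha=i_1\dots i_h$, let
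\[
y(\alpha)=g_0(i_1)^{(0)}\,g_1(i_1)^{(1)}\cdots g_0(i_h)^{(0)}\,g_1(i_h)^{(1)},
\]
where a mark on a word is placed on each of its digits. The language $R$ of these words is $\fo$-definable, by cutting wherever mark $1$ is followed by mark $0$. Write $y\in R$ as $\gamma_1^{(\beta_1)}\cdots\gamma_N^{(\beta_N)}$. Let $h_j$ be the number of $i<j$ with $\beta_i=\beta_j$. Let $y|_\beta$ be the word formed by the digits with mark $\beta$, so that $y(\alpha)|_\beta=g_\beta(\alpha)$.

A node \textbf{spells} a word $b_0\dots b_n$ if it has height $n+1$ and all its descendants of height $i$ have label $b_i$, for each $i\leq n$. For a fixed word this is a $\ppml$ condition, and a node spells at most one word. Relative to a node $x$, a $\lab t$-node $v$ has \textbf{kind} $0$ if $v\sim x$, and kind $1$ otherwise.

\begin{definition}\label{def:encloses}
A pair $(x,r)$ \textbf{encloses} $y\in R$ if there is a chain $x=r_0<a_1<r_1<\dots<a_N<r_N=r$ such that:
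\begin{description}
\item[(E1)] for each $j\geq1$, we have $r_j\sim x$, the label of $a_j$ is $\gamma_j^{(\beta_j)}$, and no descendant of $a_j$ with a marked label shares its value;
\item[(E2)] if $v>a_j$ is a $\lab t$-node of kind $\beta_j$ and $w>v$, then $w\sim a_j$ iff $\hgt(w)=h_j$;
\item[(E3)] there are $\lab t$-nodes of both kinds below $r$, and each one of kind $\beta$ spells $y|_\beta$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:encloses}
An $\fo$ formula computable from $P$ says that $(x,r)$ encloses some word of $R$.
\end{lemma}
\begin{proof}
The formula requires $x<r$ and $x\sim r$. For $\beta=0,1$, it quantifies over a $\lab t$-node $v^\beta>r$ of kind $\beta$ and a leaf $\ell^\beta>v^\beta$. Put $I^\beta=(v^\beta,\ell^\beta]$. For $z\in I^\beta$, let $a(z)$ be the lowest node of $(x,r)$ that has a marked label and the value of $z$. The formula states the following, for both $\beta$.
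\begin{description}
\item[(F1)] For $z\in I^\beta$, the node $a(z)$ exists, has label $\lambda(z)^{(\beta)}$, and shares its value with no marked descendant. If $z<z'$ in $I^\beta$, then $a(z')<a(z)$.
\item[(F2)] If $z\in I^\beta$, $v>a(z)$ is a $\lab t$-node of kind $\beta$, and $w>v$, then $w\sim z$ iff $w$ fits $z$ with respect to $\ell^\beta$.
\item[(F3)] The descendants of any $\lab t$-node $v>r$ of kind $\beta$ carry exactly the label--value pairs that occur in $I^\beta$.
\item[(F4)] The labels of $M=\{a(z)\mid z\in I^0\cup I^1\}$, read downwards, form a word of $R$. Between any two nodes of $M$ there is a node with the value of $x$.
\end{description}
Suppose that these hold. List $M$ as $a_1<\dots<a_N$, with label word $y$. Then (F1) and (F4) give (E1). Fix $\beta$ and list $I^\beta$ upwards as $z_0,\dots,z_n$. By (F1), $a(z_i)$ is the node $a_j$ with $\beta_j=\beta$ and $h_j=i$, and $\lambda(z_0)\dots\lambda(z_n)=y|_\beta$. Let $X_i$ consist of the descendants of the $\lab t$-nodes of kind $\beta$ below $a(z_i)$. Lemma~\ref{lem:ruler}, with $e_i=d(z_i)$, turns (F2) into (E2). Now let $v>r$ be a $\lab t$-node of kind $\beta$. By (F3), each descendant of $v$ has the label and value of some $z_i$, and then has height $i$ by (E2). Every $i\leq n$ occurs, so $v$ spells $y|_\beta$. This gives (E3).

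Conversely, suppose that $(x,r)$ encloses $y$. Choose $v^\beta$ by (E3), and a longest path $v^\beta,z_n,\dots,z_0=\ell^\beta$. Then $\hgt(z_i)=i$. By (E2), $z_i\sim a_j$ for the index $j$ with $\beta_j=\beta$ and $h_j=i$, and by (E1), $a(z_i)=a_j$. Now (F1), (F3) and (F4) follow directly from (E1)--(E3), and (F2) follows from Lemma~\ref{lem:ruler}.
\end{proof}

Let $\chi_P(x)$ say that there is a chain $x<r<c_1<\dots<c_k<v$ such that $(x,r)$ encloses some word of $R$, each $c_i$ is labelled $\lab c$, and $v$ is a $\lab t$-node of kind $0$. By Lemma~\ref{lem:encloses}, this is an $\fo$ formula. A $\sigma_k$-bisimulation loses the value of $x$ while passing through $c_1,\dots,c_k$. When $P$ has no solution, however, the kind of $v$ can be recovered from the word it spells.

\begin{lemma}\label{lem:inv-desc}
If $P$ has no solution, then $\chi_P$ is $\bis_3$-invariant over all data trees.
\end{lemma}
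\begin{proof}
Let $(T,x)\bis_3(T',x')$, and let the chain $r_0a_1r_1\dots a_Nr_Nc_1\dots c_kv$ witness $\chi_P(x)$, with word $y$. Repeated use of (zig) gives a primed chain starting at $x'$ such that corresponding prefixes are bisimilar. In particular, corresponding labels agree.

The atom $D_3$ holds at the prefix ending in $r_j$ for each $j\geq1$, so every $r'_j$ has the value of $x'$. Put $K_j=D_3$ if $\beta_j=0$, and $K_j=\neg D_3$ otherwise. At the prefix ending in $r_{j-1}a_j$, the last part of (E1) and condition (E2) are expressed by
\[
\Box\Bigl(D_2\to\bigwedge_{\gamma,\beta}\neg\gamma^{(\beta)}\Bigr)
\qquad\text{and}\qquad
\Box\bigl((\lab t\land K_j)\to\Box(D_3\leftrightarrow H_{h_j})\bigr).
\]
At the prefix ending in $r_N$, condition (E3) is also expressed by a $\ppml$ formula, with $D_2$ testing the kind. These formulas transfer to $T'$, so $(x',r'_N)$ encloses $y$.

By (E3), $v$ spells $y|_0$, and hence so does $v'$. Since $P$ has no solution, $y|_0\neq y|_1$. By (E3) in $T'$, the node $v'$ cannot have kind $1$. Thus $T'\models\chi_P(x')$. The converse follows by symmetry.
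\end{proof}

We can now prove our second main result.

\begin{theorem}\label{th:desc}
Let $\mathcal C$ be a class of data trees containing all finite ones, and let ${\bis_k}\subseteq{\approx}\subseteq{\bis_3}$ for some $k\geq3$. Then there is no effective syntax for $\approx$ over $\mathcal C$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:criterion} to $\chi_P$. Its first condition is Lemma~\ref{lem:inv-desc}.

Let $y\in R$, and choose distinct values $*,\delta_1,\dots,\delta_k$ outside $\{0,\dots,N\}$. Let $U_0^\beta$ be the following path. It starts with a $\lab t$-node, whose value is $0$ if $\beta=0$ and $*$ if $\beta=1$. It continues with the nodes $(\gamma_j,j)$ for which $\beta_j=\beta$, in decreasing order of $j$. For $1\leq i\leq k$, let $U_i^\beta$ have root $(\lab c,\delta_i)$ and immediate subtrees $U_{i-1}^\beta$ and, if $i\geq2$, $U_{i-2}^{1-\beta}$. Let $T_y^e$ be the path
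\[
(0,0)\;(\gamma_1^{(\beta_1)},1)\;(0,0)\;\cdots\;(\gamma_N^{(\beta_N)},N)\;(0,0)
\]
with $U_k^e$ attached below its last node. The number of $\lab c$-nodes and of copies of $U_0^0$ and $U_0^1$ depends only on $k$. So both families are word-interpretable.

In both trees, the two ends of the displayed path enclose $y$. Exactly one branch of $T_y^e$ contains $k$ nodes labelled $\lab c$, and it ends in $U_0^e$. Hence $T_y^0\models\chi_P$ and $T_y^1\not\models\chi_P$. In either tree, call the $\lab c$-nodes of this branch $o_k<\dots<o_1$.

Let $y=y(\alpha)$ for a solution $\alpha$. We show $T_y^0\bis_kT_y^1$ by describing how to answer moves in either tree. The pairs of chains that arise form the bisimulation. Write $\mathrm{Sub}(U)$ for the set of subtrees rooted at nodes of $U$, with their actual labels and values. Unfolding the definition twice gives, for $i\geq2$,
\begin{equation}\label{eq:sub}
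\mathrm{Sub}(U_i^e)=\{U_i^e,\,U_{i-1}^e\}\cup\mathrm{Sub}(U_{i-2}^0)\cup\mathrm{Sub}(U_{i-2}^1).
\end{equation}
Moves within the displayed path are copied. So are moves from that path to $o_k$ or $o_{k-1}$, and moves from $o_i$ to $o_{i-1}$ for $i\geq2$. By \eqref{eq:sub}, any other move from the displayed path, or from $o_i$ with $i\geq2$, can be answered by moving to the root of an identical subtree. After that, all moves are copied. So far, corresponding nodes have the same label and the same value, so (pred) holds.

The only remaining case is that both chains reach $o_1$. Their last $k-1$ entries are then $o_{k-1},\dots,o_1$, whose values do not occur further down. Below $o_1$ lie the paths $U_0^0$ and $U_0^1$, respectively. They have the same labels, since $y|_0=y|_1$, and each has pairwise distinct values. We answer each move with the same position of the other path. From then on, $D_2,\dots,D_k$ are false on both sides, so (pred) continues to hold.
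\end{proof}

The two main theorems also apply to other choices of path predicates.

\begin{corollary}\label{cor:signatures}
Let $\sigma\supseteq\sigma_2$ be a finite signature whose additional predicates are defined by quantifier-free formulas over the labels, $\sim$ and $\to$. Suppose that $C\in\sigma$, or that $D_3\in\sigma$ and no definition uses $\to$. Then $\sigma$-bisimilarity has no effective syntax over any class of data trees containing the finite ones.
\end{corollary}
\begin{proof}
Let $k\geq3$ bound the arities. Restrict a $\sigma_k^+$-bisimulation to the pairs of chains all of whose corresponding prefixes are related. In such a pair, the last $k$ entries agree on labels, $\sim$ and $\to$, so the restriction is a $\sigma$-bisimulation. If no definition uses $\to$, a $\sigma_k$-bisimulation suffices. Thus $\sigma$-bisimilarity lies between $\bis_k^+$ and $\bis_2^+$, or between $\bis_k$ and $\bis_3$. Apply Prop.~\ref{prop:inclusions} and Thm.~\ref{th:child} in the first case, and Thm.~\ref{th:desc} in the second.
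\end{proof}

\section{Conclusions}\label{sec:final}

Over arbitrary structures, $\ppml$ captures the bisimulation-invariant part of $\fo$~\cite{FFGT26}. Over data trees with the descendant relation, the bisimulations of Thms.~\ref{th:child} and~\ref{th:desc} admit no comparable characterization. Any recursively enumerable language that is invariant under one of them and translates computably into $\mso$ misses some invariant first-order property of finite data trees. For XPath bisimulation this includes downward XPath extended with the descendant axis, the Kleene star, or fixpoints over sets of nodes. Our results do not exclude languages that have no computable translation into $\mso$, and we have not tried to minimize the number of labels.

Among the signatures $\sigma_k$ and $\sigma_k^+$, only $\sigma_2$ is left undecided. Thm.~\ref{th:datagl} shows that DataGL itself is too weak, but some extension of it might still be an effective syntax for $\bis_2$. Neither construction applies directly: the first uses the child relation to control all paths, and the second uses $D_3$ to make one comparison depend on another. It would also be interesting to settle the same question for XPath with upward navigation, whose finer bisimulation falls outside Thm.~\ref{th:child}.

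\end{document}
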